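# The Diversity Available to Efficient Decoders in Distributed Compressed Sensing, under a Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $K$ sensors each take $M$ noisy Gaussian measurements of signals sharing a support of size $S$. For positive signals of dynamic range $R$, Thresholding finds the support with about $S/(MR^2)$ sensors. We ask whether an efficient decoder can do better when the sensors hear common sources through unknown independent gains. Assuming the partite hypergraph planted clique conjecture, we show that it cannot, over a wide range of parameters.

Take unit SNR, signal length $S^2$, $M=S^m$ with $0<m<1$, and a number of sources in an explicit range. Up to factors $S^{o(1)}$, exhaustive search recovers almost all of the support from $S/M$ sensors. For nonzero signed gains, polynomial-time decoders need $\min\{S/(MR^2),\,S^2/M^2\}$ sensors. For positive on/off gains they need $S/(MR^2)$, provided that $R^2\ge S^{-1/2}$ and that $R^2$ is polynomially larger than $M/S$. Thresholding and 2-thresholding attain these bounds.

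**Keywords:** Distributed compressed sensing, Thresholding, Diversity, Statistical-computational gap, Planted clique.

## 1. INTRODUCTION

Golbabaee and Vandergheynst [1], refining the analysis of Baron et al. [2], showed that Thresholding recovers the common support of positive signals once $MK$ is of order $R^{-2}S\log N$. When the dynamic range $R$ is constant, every measurement in the network counts equally, which they call full diversity. They regarded positivity as a technical assumption, and observed numerically that $p$-thresholding [3], which does not need it, improves much more slowly with $K$. Ramesh et al. [4] later showed that for independent zero-mean coefficients and $M<S/2$, every decoder needs about $S^2/M^2$ sensors.

This leaves open the case that motivates joint decoding: signals that are strongly correlated, in a way the base station does not know. If the sensors hear a few common sources, the ensemble is both jointly sparse and of low rank [5], and the data may support full diversity whatever the signs or the dynamic range. Can an efficient decoder extract it?

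Convex combinations of norms are known to fail for related problems [6]. For one source, $M=1$ and unbiased signs, there are statistical query and low-degree lower bounds [7, 8]. For the same case, Brennan and Bresler [9] gave a reduction from a bipartite planted clique problem. It requires $S=o(K^{1/6})$, which at the threshold means an SNR of about $S^{-2}$ or less.

In this paper we determine the polynomial-time tradeoff between $M$, $K$ and $R$ for such networks, under the stronger hypergraph conjecture of [9] and conditions (5)–(7) below. Up to factors $S^{o(1)}$, the $K$ sensors are worth only $R^2K+\sqrt K$ to an efficient decoder, which is what the two simplest thresholding rules obtain. The result covers constant SNR. It also covers positive signals, where it shows that the factor $R^{-2}$ of [1] is needed by efficient decoders but not by exhaustive search.

## 2. SIGNAL MODEL

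Node $k\le K$ records
$$y(k)=\Phi(k)x(k)+z(k)\in\mathbb R^M,$$
where $\Phi(k)\in\mathbb R^{M\times N}$ and $z(k)$ have independent $\mathcal N(0,1)$ entries. The support $\Lambda$ is the union of $r$ uniformly random disjoint sets $\Lambda_1,\dots,\Lambda_r$ of size $L=S/r$, called *sources*. The signals are
$$x(k)=\tau\sum_{j=1}^r g_j(k)\,v_j,\qquad v_j=\frac{\mathbf 1_{\Lambda_j}}{\sqrt L},\qquad \tau^2=\frac{\mathrm{SNR}}{r}.\tag{1}$$

The *gains* $g_j(k)$ are independent copies of a finitely supported variable $g$. It is the product of a sign with mean $\beta\in[0,1]$ and an independent magnitude, and it satisfies
$$\mathbb Eg^2=1,\qquad P(g\neq0)=\nu,\qquad |g|\le \nu^{-1/2}\log S .$$
The number $R=\mathbb Eg$ is the population version of the dynamic range of [1]. Since $1\le \mathbb E|g|\cdot\max|g|$,
$$\mathbb E|g|\ge\sqrt\nu/\log S,\qquad \beta^2\nu\le R^2\log^2S.\tag{2}$$
The main examples are *unknown polarity*, $g=\pm1$, and *on/off gains*, $g\in\{0,1/R\}$ with $\nu=R^2$. On/off gains give positive signals, as in [1].

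We use two further parameters:
$$\alpha=\frac{M\cdot\mathrm{SNR}}{S},\qquad \sigma=\frac{\mathrm{SNR}}{\nu r},\qquad\text{so that}\quad \alpha L=M\sigma\nu .\tag{3}$$
Here $\alpha$ is the strength of one coefficient at one node, and $\sigma$ is the SNR of one source at a node that hears it.

We let $S\to\infty$. Throughout, $N,M,K,1/\nu,1/\mathrm{SNR}$ and the number of values of $g$ are at most a fixed power of $S$, and
$$\mathrm{SNR}\le\log S,\qquad\sigma\le1,\qquad\alpha\le\nu.$$
We write $X\lesssim Y$ for $X\le Y\log^{O(1)}S$, and "w.h.p." for probability $1-o(1)$.

A decoder knows the parameters and the law of $g$, sees all $(\Phi(k),y(k))$, and returns a set $\hat\Lambda$ of size $S$. As is customary for Gaussian reductions, algorithms may sample continuous variables and do exact linear algebra.

We shall twice use Gaussian conditioning. Given $x=x(k)$ and $y=y(k)$, the rows of $\Phi(k)$ are independent, and row $i$ has law
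$$\mathcal N\Big(\frac{y_i\,x}{1+\|x\|^2},\ I-\frac{xx^T}{1+\|x\|^2}\Big).\tag{4}$$

## 3. THREE JOINT DECODING ALGORITHMS

All three decoders start from the correlations $\rho(k)=\Phi(k)^Ty(k)$.

**Thresholding** [1, 2]. Return the $S$ indices with the largest $\sum_k\rho_i(k)$.

**2-Thresholding** [1, 3]. Return the $S$ indices with the largest $\sum_k\rho_i(k)^2$.

**Exhaustive Thresholding.** This decoder guesses the signs of the gains, and takes exponential time.

1. For each $w\in\{0,\pm1\}^K$ with at most $2\nu K$ nonzero entries, form
$$U(w)=\Big\{i:\sum_kw_k\rho_i(k)\ge T\Big\},\qquad T=\tfrac14K\sqrt{\alpha M}\;\mathbb E|g| .$$
2. Choose $r$ such vectors so that the union of their sets $U(w)$ is largest.
3. Return $S$ elements of this union, completing it arbitrarily if it is too small.

## 4. MAIN RESULTS AND ANALYSIS

Consider an $s$-uniform hypergraph whose vertices form $\ell$ parts of size $q$. Under the null law, each hyperedge is present independently with probability $1/2$. Under the planted law, we also pick one uniformly random vertex in each part and add all hyperedges inside the resulting set $\mathcal C$.

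ASSUMPTION 4.1 (partite hypergraph planted clique). *Fix $s\ge2$ and $\delta>0$, and let $q=\lceil\ell^{1+\delta}\rceil$. For every randomized polynomial-time test, possibly with advice, the difference between its acceptance probabilities under the two laws tends to $0$ as $\ell\to\infty$.*

This is the $k$-HPC$^s$ conjecture of [9, Conjecture 2.3], in the form that we use. The clique is polynomially smaller than the square root of the number of vertices. Our main result is a lower bound.

THEOREM 4.2. *Fix $\varepsilon\in(0,1)$. Suppose that $L\ge S^\varepsilon$, $N\ge(S/\mathrm{SNR})^2$, and*
$$\alpha\big(R^2K+\sqrt K+1/\nu\big)\le S^{-\varepsilon},\tag{5}$$
$$\sigma\le S^{-\varepsilon},\quad\text{and either }\ \nu=1\ \text{ or }\ M\sigma^2\le S^{-\varepsilon},\tag{6}$$
$$\alpha^2K\le S^{-\varepsilon}M\nu .\tag{7}$$
*Under Assumption 4.1, every polynomial-time decoder has $\mathbb E|\hat\Lambda\cap\Lambda|=o(S)$.*

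Condition (7) follows from (5) whenever $M\nu\ge1$. The next theorem is unconditional. Its first two parts are the bounds of [1, 4], adapted to the present model.

THEOREM 4.3. *Fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(i) If $\alpha R^2K\ge S^\varepsilon$, Thresholding returns $\Lambda$.*

*(ii) If $\alpha\sqrt K\ge S^\varepsilon$, 2-Thresholding returns $\Lambda$.*

*(iii) If $\alpha K\ge S^\varepsilon$ and $M\sigma\ge S^\varepsilon$, Exhaustive Thresholding makes at most $S^{1-\varepsilon/2}$ errors.*

For the corollaries, take $\mathrm{SNR}=1$, $N=S^2$, $0<m<1$, and
$$M=S^{m+o(1)},\quad K=S^{\kappa+o(1)},\quad R^2=S^{-\gamma+o(1)},\quad \nu r=S^{h+o(1)}.$$
Here $\nu r$ is the mean number of sources heard by a node, and $\gamma=\infty$ stands for $R=0$.

**Corollary 1 (positive signals).** Let the gains be on/off, with $0<\gamma\le1/2$, $\gamma<1-m$ and $m/2<h<m$.

- If $\kappa>1-m$, exhaustive search recovers all but a vanishing fraction of $\Lambda$.
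- If $\kappa>1-m+\gamma$, Thresholding recovers $\Lambda$.
- If $\kappa<1-m+\gamma$, then under Assumption 4.1 no polynomial-time decoder recovers a constant fraction of $\Lambda$.

**Corollary 2 (signed signals).** Let $\nu=1$, $0\le\gamma\le\infty$ and $0<h<m$. The same three statements hold with $1-m+\gamma$ replaced by $\min\{1-m+\gamma,\ 2-2m\}$, and with Thresholding replaced by the better of Thresholding and 2-Thresholding.

Both follow by substituting $\alpha=S^{m-1+o(1)}$ and $\sigma=S^{-h+o(1)}$. In Corollary 1, condition (7) reads $\kappa<2-m-\gamma$, which holds because $\gamma\le1/2$.

The proof of Theorem 4.2 turns a hypergraph into a sensor network. By (4), a source shifts the mean of the sensing matrix and lowers its variance in one direction. As in [9], we produce these two effects separately. The difficulty is that the loss of variance depends on the gain, which the reduction must not know. We lower the variance by a fixed amount on a hidden set of nodes, and then restore a hidden, gain-dependent part of it.

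Three lemmas are needed. The first combines rejection kernels and Gaussian cloning [10, 11] with the idea of guessing clique vertices from [9]. Let $V$ be the union of the first $\ell-s$ parts. A *guess* is a choice of one vertex in each of the last $s$ parts. It is *correct* if these vertices lie in $\mathcal C$. A tuple of vertices is *planted* if all its entries lie in $\mathcal C$.

LEMMA 4.4. *Fix $s$ and $\delta$. From the hypergraph and a guess, one can compute in polynomial time three arrays indexed by $V^{o_1},V^{o_2},V^{o_3}$, for any $1\le o_i\le s$, with the following properties. Under the null law, all entries are independent $\mathcal N(0,1)$. Under the planted law, given $\mathcal C$ and a correct guess, they are within total variation $o(1)$ of independent unit-variance Gaussians with mean $\mu=c_s/\log\ell$ at planted tuples and $0$ elsewhere.*

*Proof.* For nonempty $A\subset V$ with $|A|\le s$, read the bit of the hyperedge formed by $A$ and the first $s-|A|$ guessed vertices. These hyperedges are distinct. Under the null law the bits are independent and fair. With a correct guess the same is true, except that the bits with $A\subset\mathcal C$ equal $1$.

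Let $\varphi$ be the standard normal density. Let $p_1$ be the density of $\mathcal N(1/\log\ell,1)$ conditioned to be at most $\frac13\log\ell$. The conditioning costs $e^{-\Omega(\log^2\ell)}$ in total variation, and $p_1\le2\varphi$ for large $\ell$. Replace each bit $1$ by a sample from $p_1$, and each bit $0$ by a sample from $2\varphi-p_1$. A fair bit becomes exactly $\mathcal N(0,1)$.

Put $J=3s^s$. Append $J-1$ fresh standard Gaussians to each value, and apply an orthogonal matrix whose first column is constant and positive. This gives $J$ independent copies, with the mean divided by $\sqrt J$. Give each array entry its own copy of the value attached to its set of vertices. ∎

Let $\mathrm{Hel}$ denote the Hellinger distance. It is a metric that dominates total variation and contracts under randomized maps. Its square is convex, subadditive over products, and at most the $\chi^2$ divergence. The second lemma is a weighted form of the estimate of Diaconis and Freedman [12].

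LEMMA 4.5. *Let $|t_j|\le1/4$ for $j\le d$, and let $\omega$ have density proportional to $\exp(-\frac d2\sum_jt_j\omega_j^2)$ on the unit sphere of $\mathbb R^d$. Choose $\zeta\in[1-\max t_j,\,1-\min t_j]$ so that the numbers $u_j=1/(\zeta+t_j)$ have average $1$. Then any $n\le d/2$ coordinates of $\omega$ are within $\mathrm{Hel}^2\le Cn/d$ of independent $\mathcal N(0,u_j/d)$ variables.*

*Proof.* The number $\zeta$ exists by monotonicity, and $u_j\in[2/3,2]$. We may assume that $d$ is large. Let $\xi_j\sim\mathcal N(0,u_j/d)$ be independent. Then $\omega$ has the law of $\xi$ conditioned on $\|\xi\|^2=1$.

Let $U_1$ and $U_2$ be the sums of $\sqrt d\,\xi_j^2$ over the chosen and the remaining coordinates, and let $f$ be the density of $U_2$. The likelihood ratio between the two laws being compared is
$$f(\sqrt d-U_1)\big/\,\mathbb Ef(\sqrt d-U_1).$$
The characteristic function of $U_2$ has modulus at most $(1+t^2/d)^{-d/8}\le(1+t^2/16)^{-2}$. By Fourier inversion $f$ is $C$-Lipschitz, and hence so is the density of $U_1+U_2$.

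The denominator is the latter density, evaluated at its mean $\sqrt d$. The variance of $U_1+U_2$ lies in $[2,8]$. The Berry–Esseen theorem, applied to a short fixed interval around the mean, together with the Lipschitz bound, shows that the denominator is at least an absolute constant. The $\chi^2$ divergence is therefore at most $C\,\mathrm{Var}\,U_1\le C'n/d$. ∎

The third lemma lowers the variance in an unknown direction. A related use of eigenvectors, in the opposite direction, appears in [13]. A GOE matrix is $(G+G^T)/\sqrt2$ with $G$ standard Gaussian.

LEMMA 4.6. *There are constants $c_0,C>0$ and a randomized polynomial-time map taking $\theta\in(0,c_0)$, $n\ge1$ and a symmetric $d\times d$ matrix $Y$ to an $n\times d$ matrix $W$, such that:*

*(i) if $Y$ is GOE, then $W$ is exactly standard Gaussian;*

*(ii) if $Y=24\theta\sqrt d\,vv^T+\mathrm{GOE}$ with $\|v\|=1$, then $W$ is within $\mathrm{Hel}^2\le Cn/d$ of a matrix with independent $\mathcal N(0,I-\theta vv^T)$ rows.*

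*Proof.* If $n>d/20$, return a fresh standard Gaussian matrix. Otherwise put $\lambda=24\theta$ and write $Y=\sqrt d\sum_je_jo_jo_j^T$, giving the unit eigenvectors $o_j$ random signs. Sample independently a Haar matrix $P\in O(n)$ and the diagonal matrix $\Sigma$ of singular values of a standard Gaussian $n\times d$ matrix. The output will be $W=P\Sigma F^T$, for an orthonormal $n$-frame $F$ in $\mathbb R^d$.

In both cases, the following hold except with probability $Ce^{-cd}$:

- $|e_j|\le3$ for all $j$, and the average of the $e_j$ has modulus at most $1/4$;
- at least $d/20$ of the $e_j$ exceed $1$, and at least $d/20$ are below $-1$;
- $\Sigma_{jj}^2\le2d$ for all $j$.

These are standard consequences of the semicircle law, Gaussian norm bounds and concentration, and interlacing [14]. If one of them fails, let $F$ be an independent uniform frame.

*Overlaps of the eigenvectors.* In case (ii), the density of $Y$ with respect to the GOE is proportional to $\exp(\lambda\sqrt d\,v^TYv/2)$. Given $e$, the vector $(\langle o_j,v\rangle)_j$ therefore has the law in Lemma 4.5, with $t_j=-\lambda e_j$. Averaging $(\zeta+t_j)u_j=1$ and using $u_j=1+O(\lambda)$ gives $|\zeta-1|\le\lambda/4+O(\lambda^2)\le\lambda/2$. Hence we can pick $2n$ distinct eigenvectors $o_j^\pm$, $j\le n$, whose parameters satisfy
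$$u_j^+\ge1+8\theta,\qquad u_j^-\le1-8\theta .$$

*Overlaps of the target.* With respect to the standard Gaussian law, the target has density proportional to $\exp(-\frac{\theta}{2(1-\theta)}\|Wv\|^2)$. So its left singular matrix is Haar and independent of the rest. Given its singular values $\Sigma$, the overlaps of its right singular vectors with $v$ are the first $n$ coordinates in Lemma 4.5, with
$$t_j=\frac{\theta\,\Sigma_{jj}^2}{(1-\theta)d}\in[0,4\theta]\quad(j\le n),\qquad t_j=0\quad(j>n).$$
The corresponding parameters $u_j^*$ lie in $[1-8\theta,1+8\theta]$.

*The frame.* None of these parameters depends on $v$. Choose $\psi_j$ with $u_j^+\cos^2\psi_j+u_j^-\sin^2\psi_j=u_j^*$, and let the columns of $F$ be $o_j^+\cos\psi_j+o_j^-\sin\psi_j$. In case (i), $F$ is uniform given $(e,\Sigma)$, which proves (i).

In case (ii), fix $(e,\Sigma)$. By Lemma 4.5, for both our frame and the target frame, $F^Tv$ is within $\mathrm{Hel}^2\le Cn/d$ of $\bigotimes_j\mathcal N(0,u_j^*/d)$. Both frame laws are invariant under the orthogonal maps fixing $v$, and this group acts transitively on the frames with a given $F^Tv$. Both frames therefore arise from $F^Tv$ through the same randomized map, so they are within $\mathrm{Hel}^2\le Cn/d$ of each other.

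*The singular values.* It remains to compare the two laws of $\Sigma$. The target law of $\Sigma$ does not depend on $v$, so we may average the target over a uniform unit vector $v$. The usual second moment computation (see [15]), with $v'$ an independent copy of $v$, bounds the $\chi^2$ divergence by
$$\mathbb E\big(1-\theta^2\langle v,v'\rangle^2\big)^{-n/2}-1\le\mathbb Ee^{n\theta^2\langle v,v'\rangle^2}-1\le(1-2n\theta^2/d)^{-1/2}-1\le Cn/d .$$
The triangle inequality gives (ii). ∎

*Proof of Theorem 4.2.* Suppose that a polynomial-time decoder has $\mathbb E|\hat\Lambda\cap\Lambda|\ge2\eta S$ for some $\eta>0$ and infinitely many $S$. We build a test that contradicts Assumption 4.1. Steps 1–5 are run for every guess, and a guess is discarded if the procedure aborts. In these steps we analyze the planted law, with $\mathcal C$ fixed and a correct guess.

**1. Parameters.** Put $\ell=\lceil S^{\varepsilon/20}\rceil$, $\ell_0=\ell-s$, $q=\lceil\ell^{1+\delta}\rceil$ and $K_0=q^4(1+\nu^2K)$. Define three integers:

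- $a$ is the least with $\ell_0^a\ge L$;
- $b$ is the least with $\ell_0^b\ge\sqrt{K_0}$;
- $c$ is the largest nonnegative one with $2\nu q^c\le1$, or $c=0$ if there is none.

For large $S$, all three are bounded by an integer $a_*$ that does not depend on $s$ or on $\delta\le1/2$. Take $s=3a_*$ and $\delta=1/(2a_*)$. Then $q\le S^{\varepsilon/10}$, and $q^u\le q\,\ell_0^u$ for $u\le a_*$. Consequently
$$q^a\le q^2L,\qquad q^b\le q^2\sqrt{K_0},\qquad q^{-c}\le2\nu q,\qquad |V|^{-c}\le4\nu^2q^3.\tag{8}$$

A *block* of $V^u$ is a product of $u$ parts. It has $q^u$ elements, exactly one of which is planted. Let $\mathcal I$ be a union of $L$ blocks of $V^a$. Let $\Lambda_1$ be its set of planted tuples, and $v=\mathbf 1_{\Lambda_1}/\sqrt L$. Lemma 4.4 supplies arrays
$$X_1\ \text{on}\ V^c\times\mathcal I\times\mathcal I,\qquad X_2\ \text{on}\ V^c\times V^b\times\mathcal I,\qquad X_3\ \text{on}\ \mathcal I.$$
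At a cost $o(1)$ in total variation, we treat them as exactly Gaussian.

Put $\theta_0=\sigma\log^2S$, so that $\tau^2g^2\le\theta_0$, and $d=\lfloor(\mu L/48\theta_0)^2\rfloor$. Since $L/\sigma=M\nu/\alpha=S\nu/\mathrm{SNR}$, the hypotheses and (8) give
$$|\mathcal I|\le d\le N/2,\qquad S\le N/2,\qquad d\gtrsim(M\nu/\alpha)^2.\tag{9}$$
Enlarge $\mathcal I$ to $d$ coordinates, filling the new entries of $X_1$ and $X_2$ with fresh standard Gaussians.

**2. The measurements.** We first simulate a network with a single source in $\mathbb R^d$, namely $y'(k)=\tau g(k)\Phi'(k)v+z(k)$. The law of $y'(k)$ does not depend on $v$, so we sample it directly. By (4), given $y'(k)$ and $g(k)=g$, the matrix $\Phi'(k)$ must have the law of
$$w(k)v^T+\big(\text{independent }\mathcal N(0,I-\theta_0vv^T)\text{ rows}\big),\tag{10}$$
where, with $\xi\sim\mathcal N(0,I_M)$,
$$w(k)=A(g)\,y'(k)+B(g)\,\xi,\qquad A(g)=\frac{\tau g}{1+\tau^2g^2},\qquad B(g)^2=\theta_0-\frac{\tau^2g^2}{1+\tau^2g^2}.\tag{11}$$
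Both $|A|$ and $|B|$ are at most $\sqrt{\theta_0}$. For $g=0$, the law (10) is standard Gaussian.

Let $\pi_k$ be the posterior law of $g(k)$ given $y'(k)$. We claim that w.h.p. $\pi_k(g\ne0)\le q^{-c}$ for all $k$. This is trivial if $c=0$. Otherwise $\nu<1$, so $M\sigma^2\le S^{-\varepsilon}$. W.h.p. $|\|y'(k)\|^2-M|\lesssim\sqrt M+M\theta_0$ for all $k$. With $u=\tau^2g^2$, the log-likelihood ratio of $g$ against $0$ is then
$$\frac{u\,\|y'(k)\|^2}{2(1+u)}-\frac M2\log(1+u)=O\big(\theta_0\,|\|y'(k)\|^2-M|+M\theta_0^2\big)=o(1).$$
Hence $\pi_k(g\neq0)\le2\nu\le q^{-c}$. We abort if the claim fails.

Let $\pi_k'$ equal $q^c\pi_k$ on nonzero values, with the remaining mass at $0$. The likelihood depends only on $|g|$. So under $\pi'_k$ the sign still has mean $\beta$ and is independent of the magnitude.

**3. Hiding which nodes hear the source.** Give each node an independent uniform *tag* $t\in V^c$. A tag is planted with probability $q^{-c}$; the empty tag counts as planted. Nodes with the same tag form a *cluster*. By (8) and Chernoff's bound, w.h.p. every cluster has at most $K_0$ nodes. We abort otherwise.

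Let $n_t$ be $M$ times the size of cluster $t$. Symmetrizing the slice $X_1[t,\cdot,\cdot]$ gives $\sqrt2\mu L\,vv^T+\mathrm{GOE}$ if $t$ is planted, and a GOE matrix otherwise. Mix it with a fresh GOE matrix, preserving the noise variance, to lower the spike to $48\theta_0\sqrt d\le\mu L$. For each nonempty cluster, Lemma 4.6 with $\theta=2\theta_0$ then produces an $n_t\times d$ matrix $W_t$.

Given the tags, these matrices are independent. Those with unplanted tags are exactly standard Gaussian. Replacing the others by matrices with independent $\mathcal N(0,I-2\theta_0vv^T)$ rows costs, in squared Hellinger distance, at most
$$\frac Cd\,\mathbb E\sum_{t\text{ planted}}n_t=\frac{CMK}{q^cd}\lesssim\frac{q\,\alpha^2K}{M\nu}\le qS^{-\varepsilon},$$
by (7)–(9). This tends to zero, so we make the replacement in the analysis.

**4. Hiding the gains.** Split each cluster into at most $\ell_0^b$ groups of at most $\lceil\sqrt{K_0}\rceil$ nodes. Give each group of the cluster its own block of $V^b$. For each group, sample a matrix $H$ with one column for each of the $q^b$ tuples in the block. A column stacks the vectors (11) over the nodes of the group, using a fresh $g\sim\pi_k'$ and a fresh $\xi$ for every node and column.

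To bound $\|H\|$ we use [16, Theorem 4.4.5]. It states that an $n_1\times n_2$ matrix with independent centered entries of subgaussian norm $O(1)$ has norm $O(\sqrt{n_1}+\sqrt{n_2}+u)$, except with probability $2e^{-u^2}$. We take $u=\log S$.

The entries $A(g)$ are independent, bounded by $\sqrt{\theta_0}$, and have means of modulus at most $\beta\sqrt{\theta_0}$. Their matrix thus has squared norm $\lesssim\theta_0q^2(\beta^2K_0+\sqrt{K_0})$. The vectors $y'(k)$ multiply this by at most $\max_k\|y'(k)\|^2\lesssim M$. Given the gains, the terms $B(g)\xi$ form a matrix of squared norm $\lesssim\theta_0(M\sqrt{K_0}+q^b)$. By (2), (3) and (5), w.h.p. every group therefore satisfies
$$\frac{\|H\|^2}{L}\lesssim\frac{\alpha}{\nu}\,q^6\big(\beta^2\nu^2K+\nu\sqrt K+1\big)\lesssim q^6S^{-\varepsilon}\le S^{-2\varepsilon/5}.$$
So $\tilde H=\sqrt2H/(\mu\sqrt L)$ has norm at most $1$. We abort otherwise.

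Let $X$ be the $q^b\times d$ part of $X_2$ belonging to the group's tag and block. With a fresh standard Gaussian matrix $G$, set
$$Z=\tilde HX+(I-\tilde H\tilde H^T)^{1/2}G .$$
Given $H$, the matrix $Z$ is standard Gaussian if the tag is unplanted. If the tag is planted, $Z$ is $\sqrt2\,wv^T$ plus a standard Gaussian matrix, where $w$ is the column of $H$ at the planted tuple. Stack these matrices over cluster $t$ to form $Z_t$, and read the sensing matrices $\Phi'(k)$ of the cluster from $(W_t+Z_t)/\sqrt2$.

We now check the law. Let $g(k)$ be the gain used for node $k$ in the planted column if its tag is planted, and $0$ otherwise. Given the measurements, the $g(k)$ are independent, with laws
$$q^{-c}\pi_k'+(1-q^{-c})\delta_0=\pi_k.$$
Given also the gains and the tags, the matrices $\Phi'(k)$ are independent. They have law (10) for planted tags. For unplanted tags they are standard Gaussian, which is (10) with $g=0$. Thus, up to total variation $o(1)$, the data $(\Phi',y')$ follow the single-source model and are independent of $X_3$.

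**5. The other sources.** Embed the $d$ coordinates in $\{1,\dots,N\}$ by a uniformly random injection, and fill the other columns of each $\Phi(k)$ with fresh Gaussians. Choose $\Lambda_2,\dots,\Lambda_r$ uniformly among the new columns, sample their gains, and set
$$y(k)=y'(k)+\tau\sum_{j\ge2}g_j(k)\Phi(k)v_j.$$
Up to total variation $o(1)$, this is the model of Section 2. Run the decoder, and let $\hat{\mathcal I}$ be the set of tuples of $\mathcal I$ whose images lie in $\hat\Lambda$.

The sources are exchangeable, so $|\hat{\mathcal I}\cap\Lambda_1|\ge\eta L$ with probability at least $\eta-o(1)$. In the exact model, given the sources, the image of $\mathcal I\setminus\Lambda_1$ is a uniform subset of the complement of $\Lambda$, independent of the data. Hence
$$\mathbb E|\hat{\mathcal I}\setminus\Lambda_1|\le\frac{S\,q^2L^2}{N-S}\le2q^2L\,\sigma\nu\,\mathrm{SNR}=o(L).$$
By Markov's inequality, $|\hat{\mathcal I}|\le2L$ w.h.p.

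**6. The test.** Accept if, for some guess,
$$\sum_{i\in\hat{\mathcal I}}X_3[i]>|\hat{\mathcal I}|^{1/2}\log S .$$
There are $q^s$ guesses, so the test runs in polynomial time.

Under the null law, $X_3$ is exactly standard Gaussian and independent of $\hat{\mathcal I}$. The test then accepts with probability at most $q^se^{-(\log S)^2/2}=o(1)$.

Under the planted law and a correct guess, with probability at least $\eta-o(1)$ the sum is Gaussian with conditional mean at least $\mu\eta L$ and variance at most $2L$. Since $L\ge S^\varepsilon$, the test accepts with probability at least $\eta-o(1)$. This contradicts Assumption 4.1. ∎

*Proof of Theorem 4.3.* Let $\chi_k=\|y(k)\|^2/(1+\|x(k)\|^2)$. These are independent $\chi^2_M$ variables, independent of the gains. Condition on the gains and the measurements. By (4), the $\rho_i(k)$ are Gaussian and independent over $k$, with
$$\text{mean }\ x_i(k)\chi_k,\qquad\text{variance }\ \|y(k)\|^2-x_i(k)^2\chi_k .$$
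For $i\in\Lambda_j$ we have $x_i(k)=\sqrt{\alpha/M}\,g_j(k)$.

In all three cases $\nu K\ge\alpha K\ge S^\varepsilon$. Truncating $\chi_k$ at $M\log^2S$ changes probabilities and the expectations below by $S^{-\omega(1)}$. Bernstein's inequality then shows that w.h.p. $\chi_k\le\|y(k)\|^2\lesssim M$ for all $k$, that each source has at most $2\nu K$ nonzero gains, and that for every $j$,
$$\Big|\sum_kg_j(k)\chi_k-KMR\Big|\lesssim M\sqrt K,\qquad \sum_k|g_j(k)|\chi_k\ge\tfrac12KM\,\mathbb E|g|,$$
$$\sum_kg_j(k)^2(\chi_k^2-\chi_k)\ge\tfrac12KM^2,\qquad\sum_kg_j(k)^2\le2K .$$

(i) Here $R^2K\ge S^\varepsilon$. The conditional mean of $\sum_k\rho_i(k)$ is therefore at least $\frac12KR\sqrt{\alpha M}$ on $\Lambda$, and it is zero elsewhere. W.h.p. all deviations are $\lesssim\sqrt{MK}$, which is of smaller order.

(ii) The conditional mean of $\sum_k\rho_i(k)^2$ is $\sum_k\|y(k)\|^2+\sum_kx_i(k)^2(\chi_k^2-\chi_k)$. The second sum is at least $\alpha MK/2$ on $\Lambda$ and zero elsewhere. By the Gaussian tail bound and Bernstein's inequality, w.h.p. all deviations are $\lesssim M\sqrt{\alpha K}+M\sqrt K$. This is of smaller order because $\alpha\sqrt K\ge S^\varepsilon$.

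(iii) For each admissible $w$, the sum $\sum_kw_k\rho_i(k)$ has conditional variance $\lesssim\nu KM$. By (2), it deviates from its mean by $T$ with probability at most $\exp(-\alpha K/\log^CS)$. For $w_k=\operatorname{sign}g_j(k)$ and $i\in\Lambda_j$, its mean is at least $2T$. So w.h.p. some choice of $r$ vectors covers $\Lambda$, and the chosen union has at least $S$ elements.

Off the support, the sums are centered and independent over $i$. Put $n=\lceil LS^{-\varepsilon/2}\rceil$. The probability that some $U(w)$ contains $n$ indices outside $\Lambda$ is at most
$$(2K+1)^{2\nu K}\Big(Ne^{-\alpha K/\log^CS}\Big)^{n}.$$
This tends to zero, because $\alpha K\ge S^\varepsilon$ and, by (3), $n\alpha\ge S^{-\varepsilon/2}M\sigma\nu\ge S^{\varepsilon/2}\nu$. The union therefore contains at most $r(n-1)\le S^{1-\varepsilon/2}$ wrong indices. ∎

## 5. DISCUSSION

Within the range of both theorems, and up to factors $S^{o(1)}$, exhaustive search succeeds once
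$$M\ \ge\ \frac{S}{\mathrm{SNR}\cdot K},$$
whereas, under Assumption 4.1, the threshold for efficient decoding is
$$M\ \approx\ \frac{S}{\mathrm{SNR}\,(R^2K+\sqrt K)} .$$
The quantity $R^2K+\sqrt K$ is within a constant factor of the Frobenius norm of the inter-sensor correlation matrix $(\mathbb E\,g_j(k)g_j(k'))_{k,k'}$. An efficient base station thus profits from the correlations it knows in advance, and gains no polynomial factor from those it would have to learn.

In particular, the role of positivity in [1] is more than technical. In the setting of Corollary 2, giving each gain an unknown fair sign leaves the statistical requirement at $S/M$ sensors but raises the computational one to $S^2/M^2$. No exponent in $p$-thresholding then improves on $p=2$ by a polynomial factor. Our bounds are too coarse to address the advantage of $p=1$ seen in the simulations of [1].

Several cases remain open. The lower bound needs Gaussian matrices and individually weak sources, so it does not cover Bernoulli matrices, noiseless measurements, or a single source at constant SNR. For positive signals at unit SNR, condition (7) prevents a tight bound when $M/S<R^2<S^{-1/2}$. That condition enters only through the approximation error in Lemma 4.6. Finally, the order of the hypergraph grows as $\varepsilon\to0$, and we do not know whether the planted clique conjecture for graphs would suffice.
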